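# Metastability of Adam under Finite-Variance Heavy Tails: Sharp Exit Laws beyond the Minimal Number of Jumps

Claude

*Autonomous unpublished manuscript*

## Abstract

We analyze the first exit problem for coordinatewise Adam, without clipping or bias correction, under regularly varying gradient noise of index $\alpha>2$. The momentum parameter is fixed, and the learning rate $\eta$ tends to zero with $\eta/\sqrt{1-\beta_2}$ held constant. When large noise values affect all coordinates comparably, we prove an exponential exit law with its exact prefactor for generic bounded domains whose only critical point is a local minimum. The exponent depends on the number of large gradients and on their spacing over three time scales. In contrast to clipped SGD, Adam need not exit by the fewest possible large gradients: for $d\ge3$ and $2<\alpha<2+1/(d-2)$, we give a quadratic example in $\mathbb R^d$ where two suffice but the typical exit uses $d$. For noise with heavy tails in all directions, we prove a sharp law in a class of convex wells, with an exponent set by the width in the maximum norm. In one dimension, under an accessibility condition and for generic widths, it follows that Adam spends almost all its time near the widest minima.

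## 1 Introduction

How long a randomly perturbed system stays near a stable equilibrium, and how it leaves, are classical questions. For Brownian perturbations they are answered by the law of Eyring [1935] and Kramers [1940] and by the theory of Freidlin and Wentzell [1998]: exit times are exponential in the barrier height. Under power-law perturbations a single jump causes the exit, and exit times are polynomial (Imkeller and Pavlyukevich [2006]).

Wang et al. [2022] and Wang and Rhee [2023, 2025, 2026] developed this theory for stochastic gradient descent (SGD) with clipped steps. The exit time has order $\eta^{-1-J(\alpha-1)}$, where $J$ is the smallest number of clipped jumps that can cause an exit, and the typical exit uses exactly $J$ jumps. This is the catastrophe principle (see Rhee et al. [2019]), and it explains why clipped SGD avoids narrow minima.

Much of deep learning, however, uses Adam (Kingma and Ba [2015]). Zhou et al. [2020] studied a Lévy-driven model of Adam in which the second-moment estimate is assumed bounded, and found single-jump exits. Kingma and Ba [2015] and Zhang et al. [2020] noted that this estimate limits the effect of a large gradient, and Xie et al. [2024] linked Adam to the maximum norm. Mazumder et al. [2026] showed that rare shocks can distort AdaGrad's preconditioner. Two recent preprints study residence and escape for AdamW under moment conditions (arXiv:2612.09576) and drive AdaGrad-Norm across a local maximum with several large gradients (arXiv:2612.48379).

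In this article we work with the discrete Adam recursion for $\alpha>2$, with $b=\eta/\sqrt{1-\beta_2}$ fixed. This is the tuning that optimizes the convergence bound of Défossez et al. [2022], and it is preserved by the scaling rule of Malladi et al. [2022]. We prove three main results.

1. When shocks affect all coordinates comparably, we obtain the sharp exit law from a non-critical domain containing one local minimum and no other critical point. No convexity is assumed (Theorem 1).
2. When the tails are heavy in all directions, we obtain the sharp law in convex wells that satisfy a sign condition and have non-critical width. These include sublevel sets of positive definite quadratics (Theorem 2).
3. We show by example that the rule of the fewest jumps fails for Adam, by an arbitrarily large number of jumps (Theorem 3).

Two features separate Adam from clipped SGD. First, its iterate forgets a shock within order $\eta^{-1}$ steps, whereas its preconditioner remembers the shock for order $\eta^{-2}$ steps. Early shocks can therefore prepare a later exit, and the process does not regenerate on the time scale required by the asymptotic atoms of Wang and Rhee [2023]. Second, the coordinates may move at very different random speeds. We replace regeneration by a pathwise argument that traces each exit back to a chain of shocks. We do not treat $\alpha\le2$, or general wells with shocks that can miss some coordinates.

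Section 2 introduces the model and its limiting paths. Section 3 states the exit laws, the framework behind them, and their implications for deep learning. The proofs are in the appendices.

## 2 Sample Paths under Large Shocks

Throughout, $\|\cdot\|$ is the maximum norm on $\mathbb R^d$. Products, quotients and powers of vectors are taken coordinatewise. Fix $\beta\in[0,1)$, $b>0$ and $e_0\ge0$, and put
$$L\triangleq b/\eta,\qquad \delta\triangleq L^{-2}.$$
Let $Z_1,Z_2,\dots$ be iid copies of a random vector $Z\in\mathbb R^d$. Adam with $\beta_1=\beta$ and $\beta_2=1-\delta$ is the recursion
$$\begin{aligned}G_j&=a(X_{j-1})+\sigma(X_{j-1})Z_j,& M_j&=\beta M_{j-1}+(1-\beta)G_j,\\ v_j&=(1-\delta)v_{j-1}+\delta G_j^2,& X_j&=X_{j-1}+\eta M_j/(\sqrt{v_j}+e_0).\end{aligned}\tag{1}$$
Here $G_j$ is the negative stochastic gradient. Unless stated otherwise, the initial values are deterministic and, as $\eta\downarrow0$, satisfy $X_0\to0$ and $\eta M_0\to0$, with $v_0$ converging in $(0,\infty)^d$.

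**Assumption 1.** *$\mathbf EZ=0$, and $H(x)\triangleq\mathbf P(\|Z\|>x)$ is regularly varying with index $-\alpha$, where $\alpha>2$. As $x\to\infty$, $\mathbf P(Z/x\in\cdot)/H(x)$ converges weakly, outside each ball around the origin, to a measure $\nu$ with polar form $\alpha\rho^{-\alpha-1}d\rho\,\mathbf S(d\theta)$. The drift $a=-\nabla U$ is Lipschitz, and $0$ is a local minimizer of $U$. The matrix function $\sigma$ is bounded and Lipschitz, and $\inf_{x,i}\mathbf E(\sigma(x)Z)_i^2>0$.*

Let $\bar v(x)\triangleq\mathbf E(a(x)+\sigma(x)Z)^2$ and $v^*\triangleq\bar v(0)$. As is usual for momentum methods (see Yang et al. [2016]), we use a look-ahead point $Y_j$:
$$R_j\triangleq L(\sqrt{v_j}+e_0),\qquad D_j\triangleq\frac{\beta}{1-\beta}\frac{bM_j}{R_j},\qquad Y_j\triangleq X_j+D_j.$$
Then (1) gives
$$Y_j=X_{j-1}+\frac{R_{j-1}}{R_j}D_{j-1}+\frac{bG_j}{R_j},\qquad X_j=\beta X_{j-1}+(1-\beta)Y_j.\tag{2}$$
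Since $|G_j|\le R_j$, the constant $b$ acts as a truncation threshold.

The limiting paths of $(X,Y,v)$ are built from three moves on states $(x,y,v)$.

- A *kick* by $z\neq0$ sets $\xi=\sigma(x)z$ and
$$v'=v+\xi^2,\qquad y'=x+\frac{(\sqrt v+e_0)(y-x)+b\xi}{\sqrt{v'}+e_0},\qquad x'=\beta x+(1-\beta)y'.\tag{3}$$
- A *coasting step* replaces $x$ by $\beta x+(1-\beta)y$.
- The *flow* moves $x=y$ along $\dot x=b\,a(x)/(\sqrt v+e_0)$, with $v$ fixed.

A *word* is a sequence $\omega\in\{0,1,2\}^{n-1}$, where $n\ge1$. Its *type* is $(n,p)$ with $p=\sum_q\omega_q$, and its *cost* is
$$c(\omega)\triangleq n\alpha-p\ \ge\ 2+n(\alpha-2).$$
A *scenario* consists of a word, kicks $z_1,\dots,z_n$ and gap lengths $t_1,\dots,t_{n-1}$. It starts at $(0,0,v^*)$ with the kick $z_1$. Between kicks $q$ and $q+1$ it does the following.

- If $\omega_q=0$, then $t_q\in\{1,2,\dots\}$, and it takes $t_q-1$ coasting steps.
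- If $\omega_q=1$, then $t_q>0$. It coasts to the limit $x=y$ and flows for time $t_q$.
- If $\omega_q=2$, then $t_q>0$. It coasts to the limit, flows for infinite time, and is then placed at $(0,0,v^*+e^{-t_q}(v-v^*))$.

After the last kick it coasts to the limit and flows for infinite time. Its *trace* $\Gamma$ is the closure of the set of positions $x$ that it visits.

In short, a scenario describes noise values $Lz_q$ separated by $t_qL^{\omega_q}$ steps. On the scenarios with word $\omega$, let $\mathbf C_\omega$ be the product of $\nu$ for each kick, counting measure for each gap with $\omega_q=0$, and Lebesgue measure for each other gap.

## 3 First Exit Analysis

Fix a bounded open set $I\ni0$ with closure $I^-$, and let $\tau\triangleq\min\{j:X_j\notin I\}$.

**Assumption 2.** *The origin is the only critical point of $U$ in $I^-$.*

Our first theorem concerns shocks that affect all coordinates comparably.

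**Assumption 3.** *$|(\sigma(x)\theta)_i|$ is bounded away from zero over all $x$, all $i$ and all $\theta\in\operatorname{supp}\mathbf S$. The distance from $z/\|z\|$ to $\operatorname{supp}\mathbf S$ tends to zero as $\|z\|\to\infty$ in the support of $Z$.*

For example, take $\sigma=\mathrm{Id}$, and let $Z$ be a heavy-tailed scalar times an independent vector drawn from a finite list with no zero entries, plus a bounded term.

Call a word *feasible* if $I$ does not contain the closure of the union of its traces, taken over all gap lengths and all kicks in $\operatorname{supp}\nu$. Under Assumption 3 feasible words exist. Indeed, closely spaced kicks of rapidly increasing size in a direction $\theta$ each move the position by nearly $b\operatorname{sign}(\sigma(0)\theta)$. Let $\mathcal W^*$ be the finite set of feasible words of minimal cost.

A set $\mathcal W$ of words is *regular* if its words have a common type and $\mathbf C\triangleq\sum_{\omega\in\mathcal W}\mathbf C_\omega$ satisfies
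$$\mathbf C(\Gamma\not\subset I)>0,\qquad \mathbf C(\Gamma\subset I^-,\ \Gamma\not\subset I)=0.\tag{4}$$

**Theorem 1.** *Let Assumptions 1–3 hold, and suppose that $\mathcal W=\mathcal W^*$ is regular, with type $(n,p)$. Then $C^*\triangleq\mathbf C(\Gamma\not\subset I)$ is finite. With probability tending to one, there are indices $m_1<\dots<m_n\le\tau$ and a word $\omega\in\mathcal W$ such that the scenario*
$$\mathbf s^\eta\triangleq\Big(\omega,\ (Z_{m_q}/L)_{q\le n},\ \big((m_{q+1}-m_q)/L^{\omega_q}\big)_{q<n}\Big)\tag{5}$$
*satisfies, as $\eta\downarrow0$,*
$$\big(C^*H(L)^nL^p\,\tau,\ \mathbf s^\eta\big)\Rightarrow(\mathcal E,\mathbf s).$$
*Here $\mathcal E$ is standard exponential, and $\mathbf s$ is independent of it with law $\mathbf C(\,\cdot\cap\{\Gamma\not\subset I\})/C^*$. Moreover, $\tau-m_n=O_{\mathbf P}(L)$, the largest other noise value in $[m_1-L^2,\tau]$ is $o_{\mathbf P}(L)$, and $(X,Y,v)_{m_n}$ is within $o_{\mathbf P}(1)$ of the state of $\mathbf s^\eta$ after its last kick.*

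Thus $\tau$ has order $\eta^{-(n\alpha-p)}$, up to a slowly varying factor. The exponent $1+J(\alpha-1)$ of clipped SGD is the cost of the word $(1,\dots,1)$ with $J$ kicks.

Regularity is generic. Words of equal cost have equal type whenever $\alpha$ is irrational. If $I=\{F<h\}$ with $F$ continuous, then (4) holds for $\mathcal W^*$ at all but countably many $h$. To see this, exclude for each word the supremum of $F$ over its traces, and the countably many $h$ with $\mathbf C_\omega(\sup_\Gamma F=h)>0$. For any other $h$ and any feasible word, $\{\sup_\Gamma F>h\}$ is an open set meeting the support of $\mathbf C_\omega$. Both parts of (4) follow.

The next theorem drops Assumption 3. For convex $I$, let $V(x)\triangleq\inf\{s>0:x\in sI\}$. Then $V(x)=\max_{\pi\in\Pi}\pi\cdot x$, where $\Pi$ is the polar body of $I$.

**Assumption 4.** *$I$ is convex. If $x\in I^-\setminus\{0\}$, $\pi\in\Pi$, $\pi\cdot x=V(x)$ and $\pi_i\ne0$, then $\pi_ia_i(x)<0$.*

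For $d=1$ this is the condition $a(x)x<0$ of Wang and Rhee [2023], imposed on $I^-\setminus\{0\}$. It also holds when $U$ is a positive definite quadratic form and $I=\{U<h\}$, since $\pi$ is then a positive multiple of $\nabla U(x)$. Let
$$r\triangleq\min\{\|x\|:x\notin I\},\qquad J\triangleq\lceil r/b\rceil.$$

**Theorem 2.** *Let Assumptions 1, 2 and 4 hold, with $r/b\notin\mathbb Z$. Suppose that $\mathbf S$ has full support and each $\sigma(x)$ is invertible. Suppose also that $\nu$ has a density, or that $I$ is a polytope or an ellipsoid. Then the conclusions of Theorem 1 hold with $\mathcal W=\{(1,\dots,1)\}$ and $(n,p)=(J,J-1)$. In particular, $0<C^*<\infty$ and*
$$C^*H(L)^JL^{J-1}\tau\Rightarrow\mathcal E.$$

Without such structure, the typical exit need not use the fewest shocks.

**Theorem 3.** *Let $d\ge3$, $U(x)=\frac12\sum_ix_i^2$, $\sigma=\mathrm{Id}$, $b=1$ and $e_0=0$. Let $\alpha>2$ with $\alpha\ne2+1/(d-2)$. There are a noise law of index $\alpha$ and a convex polytope $I$ that satisfy the hypotheses of Theorem 1, for which $\mathbf C_{(1)}(\Gamma\not\subset I^-)>0$ and*
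$$n\alpha-p=\min\{2+d(\alpha-2),\ 2\alpha-1\}.$$
*If $\alpha<2+1/(d-2)$, then $n=d$: two shocks suffice for an exit, but the typical exit uses $d$.*

In this example, $d-1$ early shocks each slow down one coordinate, and the iterate returns to the minimum after each of them. A last shock displaces the iterate, and the distorted flow carries it out of $I$.

### 3.1 General Framework

Theorems 1 and 2 follow from a criterion that compares the exit time with the iid noise sequence.

**Definition 1 (Chains).** *A $T$-chain with word $\omega$ is a sequence $m_1<\dots<m_n$ such that $\|Z_{m_q}\|>L/T$ for all $q$, and*
$$m_{q+1}-m_q\le TL^{\omega_q}\|Z_{m_q}/L\|\qquad(q<n).$$
*It covers the time $l$ if $0\le l-m_n\le T\|Z_{m_n}\|$.*

**Condition 1.** *$\mathcal W$ is regular, with cost $c^*$, and the following hold.*

*(a) Deleting the last kick and gap from a scenario with word in $\mathcal W$ and kicks in $\operatorname{supp}\nu$ leaves a trace contained in $I$. (This is vacuous if $n=1$.)*

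*(b) There are $T\geq1$ and a finite set $\mathcal W'$ of words of cost greater than $c^*$ such that*
$$\mathbf P\big(\tau\le L^{c^*+1},\ \text{no $T$-chain with word in $\mathcal W\cup\mathcal W'$ covers }\tau\big)\to0.$$

**Theorem 4.** *Under Assumptions 1 and 2 and Condition 1, the conclusions of Theorem 1 hold for $\mathcal W$.*

### 3.2 Implications in Deep Learning

For $U(x)=\frac12x^\top Ax$ and $I=\{U<h\}$, the width in Theorem 2 satisfies $r^2=2h/\max_{u\in\{\pm1\}^d}u^\top Au$. The exponent is thus set by the largest loss over a cube, the kind of sharpness considered by Keskar et al. [2017].

In one dimension, the elimination of sharp minima that Wang et al. [2022] obtained by clipping occurs for Adam without it. Suppose that finitely many local maxima of $U$ divide $\mathbb R$ into open intervals $I_1,\dots,I_g$, with $g\ge2$. Suppose that each $I_i$ contains a point $x_i$ with $a(x)(x-x_i)<0$ on $I_i\setminus\{x_i\}$. Put $r_i=\operatorname{dist}(x_i,I_i^c)$, $J_i=\lceil r_i/b\rceil$ and $J^*=\max_iJ_i$. Call $x_i$ *widest* if $J_i=J^*$. For $k\ne i$, draw an edge $i\to k$ if $\operatorname{dist}(x_i,I_k)<J_ib$.

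**Theorem 5.** *Let $d=1$, let Assumption 1 hold, and let $\mathbf S$ charge both $1$ and $-1$. Suppose that no $r_i/b$ is an integer, and that every minimum has a directed path to a widest one. Let $X_0$ converge to any point other than a local maximum. With $\gamma=H(L)^{J^*}L^{J^*-1}$, for all $t,\rho>0$,*
$$\frac\gamma t\sum_{j\le t/\gamma}\mathbb I\{X_j\text{ is within }\rho\text{ of a widest minimum}\}\xrightarrow{\mathbf P}1\qquad\text{as }\eta\downarrow0.$$

## A Technical Lemmas

Let Assumptions 1 and 2 hold. Let $c^*$ be the cost under consideration, and put $N=\lfloor L^{c^*+1}\rfloor$ and $\ell_0=\lceil L^2\log^2L\rceil$. After changing $a$ outside a large ball, we may assume that it is bounded. Constants $C$ do not depend on $L$ or on the parameter $\epsilon$ below. From (1) and (2),
$$\frac{R_{j-1}}{1+\delta}\le R_j\le R_{j-1}+|G_j|,\qquad D_j=\beta\Big(\frac{R_{j-1}}{R_j}D_{j-1}+\frac{bG_j}{R_j}\Big).\tag{6}$$
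Hence $\sup_j\|D_j\|\le C$ for large $L$, and $X_j,Y_j$ lie in a fixed ball for $j\le\tau$.

Superscripts denote coordinates. Put $w_j^i=1/R^i_{j-1}$. Call $j$ an *$i$-shock* if $w^i_j\|Z_j\|>\epsilon$, and a *shock* if it is an $i$-shock for some $i$.

We use the following consequence of Freedman's [1975] inequality. If martingale differences are bounded by $c$ and $A\ge1$, then
$$\mathbf P(\text{some partial sum has modulus}\ge Ac\text{ and predictable variance}\le s)\le2(es/c^2)^A.\tag{7}$$

**Lemma 1.** *There is $c_1\in(0,1]$ such that, for each small $\epsilon$, the following hold for all $0\le k<l\le N$ and all $i$, on an event $\Omega$ whose probability tends to one as $L\to\infty$.*

*(i) $\|Z_l\|\le N$, and $\|Z_l\|\le c_1\epsilon L$ if $l\le2\ell_0$. Any $\ell_0$ consecutive indices up to $N$ include at most $C$ with $\|Z_j\|>\epsilon L$.*

*(ii) $v_k^i,v_l^i\ge c_1^2$, and*
$$\Big\|\delta\sum_{j=k+1}^l(1-\delta)^{l-j}\big(G_j^2\,\mathbb I\{\|Z_j\|\le\epsilon L\}-\bar v(X_{j-1})\big)\Big\|\le C\epsilon^2.$$

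*(iii) If $(k,l]$ contains no $i$-shock and $\sum_{j=k+1}^lw^i_j\le1$, then*
$$\Big|Y^i_l-Y^i_k-b\sum_{j=k+1}^lw^i_ja_i(X_{j-1})\Big|\le C\epsilon,\qquad 1\le\frac{v^i_l}{(1-\delta)^{l-k}v_k^i}\le1+C\epsilon^2.$$

*(iv) If $(k,l]$ contains no shock, then $\|D_l-\beta^{l-k}D_k\|\le C\epsilon$.*

*Proof.* Part (i) follows from union bounds: $NH(N)$, $\ell_0H(c_1\epsilon L)$ and $N(\ell_0H(\epsilon L))^A$ all tend to zero, for a large $A$ independent of $\epsilon$.

In (ii), the weighted terms are bounded by $C\epsilon^2$. For $2<\alpha'<\min(\alpha,4)$, their conditional variances sum to at most
$$C\delta\,\mathbf E[(1+\|Z\|)^4;\|Z\|\le L]\le CL^{2-\alpha'}.$$
Their conditional means sum to $o(1)$. Apply (7) with a large $A$ and sum over $k,l$. Taking $k=0$ gives $v_l^i\ge\min(v_0^i,\inf\bar v_i)-C\epsilon^2$, which supplies $c_1$. Thus $w^i_j\le1/(c_1L)$, and every shock has $\|Z_j\|>c_1\epsilon L$.

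For (iii), drop the index $i$ and let $\zeta_j=w_j\|Z_j\|\mathbb I\{w_j\|Z_j\|\le\epsilon\}$. Consider the three sequences
$$w_j(\sigma(X_{j-1})Z_j)_i\,\mathbb I\{w_j\|Z_j\|\le\epsilon\},\qquad\zeta_j,\qquad\zeta_j^2/\epsilon.$$
Each is bounded by $C\epsilon$ and has conditional second moment at most $Cw_j^2$. Their conditional means are bounded by $Cw_j^2/\epsilon$, $Cw_j$ and $Cw_j^2/\epsilon$, respectively. On the intervals in question, $\sum w_j^2\le C/L$. So (7) and a union bound over $k$ give, on all these intervals,
$$\Big|\sum w_j(\sigma(X_{j-1})Z_j)_i\Big|\le C\epsilon,\qquad\sum w_j|G_j|\le C,\qquad\sum(w_jG_j)^2\le C\epsilon^2.\tag{8}$$
Since $v_{j-1}\ge c_1^2$,
$$1\le\frac{v_j}{(1-\delta)v_{j-1}}\le1+C(w_jG_j)^2,\qquad\Big|\frac{R_{j-1}}{R_j}-1\Big|\le\delta+C(w_jG_j)^2.\tag{9}$$
The bound on $v_l$ follows. By (2),
$$Y_j-Y_{j-1}-bw_jG_j=(R_{j-1}/R_j-1)(bw_jG_j+D_{j-1}).$$
By (6) and (8), $\sum|D_{j-1}|\le C$. So the right-hand sides sum in absolute value to at most $C(\delta+\epsilon^2)$, and (8) completes (iii).

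Finally, (6) and (9) give $D_j=\beta D_{j-1}+O(\epsilon)$ when $j$ is not a shock. This proves (iv). ∎

The next lemma is deterministic. A *good sequence* is a sequence of realizations in $\Omega$ along which $\epsilon\to0$ and $L\ge\epsilon^{-2}$, with $L$ large enough for Lemma 1. An interval $(k,l]\subset(0,N]$ is *calm* if it contains no shock and the ratios $R^i_j/R^{i'}_j$, $k\le j\le l$, are bounded along the sequence. Define the *clock* of an interval, and coordinates for $v$, by
$$\mathrm{cl}(k,l)=\sum_{j=k+1}^l\frac1{\|R_{j-1}\|},\qquad\langle v\rangle=\big(v/\|v\|,\ \|v\|^{-1/2}\big).$$
Up to a time change, the flow is $\dot x=\kappa(v)a(x)$, where $\kappa(v)=b\|\sqrt v+e_0\|/(\sqrt v+e_0)$. This is a continuous function of $\langle v\rangle$, including at $\|v\|^{-1/2}=0$, wherever $v/\|v\|$ has positive entries.

**Lemma 2.** *Along a good sequence, let $(k,l]$ be calm.*

*(a) If $\mathrm{cl}(k,l)$ is bounded, then $l-k=O(\|R_k\|)$ and $\langle v_l\rangle=\langle v_k\rangle+o(1)$. Also, $Y_l$ is within $o(1)$ of the value at time $\mathrm{cl}(k,l)$ of the solution of $\dot x=\kappa(v_k)a(x)$ started at $Y_k$.*

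*(b) If $l\le\tau$ and $\mathrm{cl}(k,l)\to\infty$, then $X_l,Y_l\to0$.*

*(c) If $l\le\tau$, then $v_l=(1+o(1))\big(v^*+(1-\delta)^{l-k}(v_k-v^*)\big)$.*

*The following does not assume calmness.*

*(d) If $2\ell_0\le l\le\tau\wedge N$ and $\|Z_j\|\le c_1\epsilon L$ on $(l-2\ell_0,l]$, then $(X_l,Y_l,v_l)\to(0,0,v^*)$.*

*Proof.* (a) Split $(k,l]$ into boundedly many intervals to which Lemma 1(iii) applies. Then $v_j=(1+o(1))(1-\delta)^{j-k}v_k$ uniformly in $j$. So $\|R_j\|\le2\|R_k\|$, which bounds $l-k$. Also, $v_j/\|v_j\|$ changes by $o(1)$, and $\|v_j\|^{-1/2}$ decreases by at most $o(1)$. The increase of $\|v_j\|^{-1/2}$ is at most
$$\delta\sum\|v_{j-1}\|^{-1/2}\le C\,\mathrm{cl}(k,l)/L.$$
Hence $bw_j^i=(\kappa_i(v_k)+o(1))/\|R_{j-1}\|$. Lemma 1(iv) gives $\sum w^i_j\|D_{j-1}\|\to0$, so we may replace $X$ by $Y$ in Lemma 1(iii). Gronwall's inequality finishes the proof.

(b) Fix $t$ and apply (a) on the final stretch of clock length $t+o(1)$. There $X-Y\to0$ by Lemma 1(iv). Every subsequential limit therefore solves $\dot x=\kappa a(x)$, with all $\kappa_i\ge b$, and stays in $I^-$ for time $t$. Along it, $\dot U\le-b\sum_i(\partial_iU)^2$. By Assumption 2, it enters any prescribed neighborhood of $0$ once $t$ is large. Since $0$ is a strict local minimizer and $U$ decreases, it then stays close to $0$. Let $t\to\infty$.

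(c) Write $v_l=(1-\delta)^{l-k}v_k+\delta\sum(1-\delta)^{l-j}G_j^2$. First consider the terms with $\|Z_j\|>\epsilon L$. Those with $l-j\ge\ell_0$ total at most $CN^2e^{-\log^2L}=o(1)$. There are at most $C$ others, and each is at most $C\epsilon^2\|v_l\|$ because $j$ is not a shock.

By Lemma 1(ii), the remaining terms sum to $\delta\sum(1-\delta)^{l-j}\bar v(X_{j-1})+o(1)$. By (b), for each $\rho>0$ there is $t$ such that, eventually, $\|\bar v(X_{j-1})-v^*\|\le\rho$ whenever $\mathrm{cl}(k,j-1)>t$. The weights $\delta(1-\delta)^{l-j}$ of the other $j$ total at most
$$2\delta\|R_l\|\sum 1/\|R_{j-1}\|\le2(t+1)\delta\|R_l\|=o(\|v_l\|).$$
This proves (c), because the coordinates of $v_l$ are comparable.

(d) Since $\|v_{l-2\ell_0}\|\le CN^2$, Lemma 1(ii) shows that $v_j$ is bounded on $[l-\ell_0,l]$. So $(l-\ell_0,l]$ is calm, and (b) and (c) apply. ∎

## B Proof of Theorem 4

Let $\gamma=H(L)^nL^p$, and define $\gamma_\omega$ in the same way for any word. Fix $t>0$. Note that $\gamma\ell_0\to0$ and $t/\gamma=o(N)$.

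**Step 1: counting chains.** Karamata's theorem gives $\mathbf E[\|Z/L\|;\|Z\|>xL]\sim\frac{\alpha}{\alpha-1}x^{1-\alpha}H(L)$. By independence, the expected number of $T$-chains with word $\omega$ and a given first index is at most
$$H(L/T)\prod_q\Big(TL^{\omega_q}\,\mathbf E\big[\|Z/L\|;\|Z\|>L/T\big]\Big)\le C_T\gamma_\omega.\tag{10}$$
For $\omega\in\mathcal W'$ we have $\gamma_\omega=o(\gamma)$. So Condition 1(b) yields
$$\limsup_{\eta\downarrow0}\mathbf P(\tau\le t/\gamma)\le C't,\tag{11}$$
with $C'$ independent of $t$.

Let $\mathcal S_K$ be the set of scenarios with word in $\mathcal W$ whose kick norms and gap lengths all lie in $(1/K,K)$. A *$K$-pattern* is a tuple of indices whose scenario (5) lies in $\mathcal S_K$.

Requiring some $\|Z_{m_q}\|\ge KL/T$ multiplies the bound (10) by $O(K^{1-\alpha})$ as $L\to\infty$. Requiring some gap to be at most $L^{\omega_q}/K$ multiplies it by $O(1/K)$. Hence, outside an event of limiting probability $O(t/K)$, an exit before $t/\gamma$ occurs in $[m_n,m_n+KL]$ for some $K$-pattern.

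**Step 2: Poisson limit.** By Assumption 1, the expected number of $K$-patterns with a given first index and with scenario in a $\mathbf C$-continuity set $B\subset\mathcal S_K$ is $\gamma(\mathbf C(B)+o(1))$. A pattern spans $O(L^2)$ indices. Two distinct patterns with the same first index require an additional noise value larger than $L/K$. The expected number of such pairs is therefore $O(\gamma L^2H(L))=o(\gamma)$.

We use the theorem of Arratia et al. [1989]. If each indicator $\chi_m$ is independent of all those outside a neighborhood $B_m$, then $\sum\chi_m$ is within total variation distance $2(b_1+b_2)$ of a Poisson variable with the same mean, where
$$b_1=\sum_m\sum_{m'\in B_m}\mathbf E\chi_m\mathbf E\chi_{m'},\qquad b_2=\sum_m\sum_{m'\in B_m\setminus\{m\}}\mathbf E\chi_m\chi_{m'}.$$
Let $\chi_m$, $m\le t/\gamma$, indicate that a pattern starts at $m$ with $(\gamma m,\text{scenario})$ in a given continuity set. The neighborhoods have size $O(L^2)$, so $b_1=O(\gamma L^2)$. For $m<m'$ we have $\mathbf E\chi_m\chi_{m'}\le H(L/K)\mathbf E\chi_{m'}$, so $b_2=O(L^2H(L))$. Both tend to zero.

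Thus means and void probabilities converge. By Kallenberg's criterion (Resnick [1987], Proposition 3.22), the points $(\gamma m_1,\text{scenario})$ converge to a Poisson process with intensity $dt\times\mathbf C$ on $[0,t]\times\mathcal S_K$.

**Step 3: following a pattern.** Let $\epsilon\to0$ so slowly that Lemma 2 applies, $\mathbf P(\Omega)\to1$, and $\ell_0H(c_1\epsilon L)\to0$. By a first moment bound, with probability tending to one every pattern starting before $t/\gamma$ is isolated: all other noise values in $[m_1-2\ell_0,m_n+2\ell_0]$ have norm at most $c_1\epsilon L$.

Take a good sequence with an isolated pattern such that $m_1\le\tau$. Suppose that its scenario converges to a scenario $s$ with kicks in $\operatorname{supp}\nu$. By Lemma 2(d), the state at $m_1-1$ tends to $(0,0,v^*)$. By Lemma 1(ii), $v$ stays bounded until $m_n+2\ell_0$, so the intervals between and after the $m_q$ are calm.

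At each $m_q$, the update (2) converges to the kick (3). In gaps with $\omega_q\le1$, Lemmas 1(iv) and 2(a) give the coasting steps and the flow. In gaps with $\omega_q=2$, Lemma 2(b,c) gives the prescribed final state, provided no exit has occurred.

By the same lemmas, if $\tau$ lies in $[m_q,m_{q+1})$, or in $[m_n,m_n+2\ell_0]$, then $X_\tau$ approaches either $0$ or the trace generated by the kicks so far. Condition 1(a) therefore forces $\tau\ge m_n$, and the state at $m_n$ converges to that of $s$. Moreover:

- If $\Gamma(s)\subset I$, then eventually $\tau>m_n+KL$.
- If $\Gamma(s)\not\subset I^-$, then some coasting or flow point after the last kick lies outside $I^-$. Hence $\tau\le m_n+O(L)$.

**Step 4: conclusion.** By (4), almost surely every point of the limiting Poisson process falls under one of these two cases. By Skorokhod's representation, Step 3 applies to all patterns before $t/\gamma$. In particular,
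$$\liminf_{\eta\downarrow0}\mathbf P(\tau\le2t/\gamma)\ge1-\exp\big(-t\,\mathbf C(\mathcal S_K\cap\{\Gamma\not\subset I\})\big).$$
Compare this with (11), and let $t\downarrow0$ and then $K\to\infty$. This gives $C^*\le2C'$.

By Steps 1 and 3, up to an event of limiting probability $O(t/K)$, the exit before $t/\gamma$ is produced by the first pattern whose limiting scenario leaves $I$. If there is no such pattern, there is no exit. Now let $K\to\infty$ and $t\to\infty$ along a diagonal sequence. The first point of a Poisson process with intensity $dt\times\mathbf C(\,\cdot\cap\{\Gamma\not\subset I\})$ has the law of $(\mathcal E/C^*,\mathbf s)$. The remaining assertions were shown in Step 3. ∎

## C Proofs of Theorems 1 and 3

**Proof of Theorem 1.** We verify Condition 1. Deleting the last kick lowers the cost by at least $\alpha-2$. The shorter word is therefore not feasible, which gives (a).

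For (b), choose $n_0$ with $2+n_0(\alpha-2)>c^*$, and let $\mathcal W'$ consist of the words with at most $n_0$ kicks and cost greater than $c^*$. Put $T=\epsilon^{-2}$. We claim that for some $\epsilon$ and all large $L$, on $\Omega\cap\{\tau\le N\}$, a $T$-chain with word in $\mathcal W^*\cup\mathcal W'$ covers $\tau$. If not, there is a good sequence of counterexamples. We pass to subsequences freely.

*Locating the shocks.* Assumption 3 gives $\|G_j\|^2\le C((G^i_j)^2+1)$. Hence $\|v_j\|\le Cv^i_j$ on $\Omega$, and every shock-free interval is calm. By (6), $\|R_m\|\le C\|Z_m\|/\epsilon$ at each shock $m$. So Lemma 2(a) implies:
$$\text{a shock-free interval $(m,l]$ with bounded clock has length }o(T\|Z_m\|).\tag{12}$$
If no shock occurred up to $\tau$, Lemma 2(a,b) would give $X_\tau\to0$, which is impossible. By Lemma 2(b), the clock from the last shock to $\tau$ is bounded. By (12), any chain ending at that shock covers $\tau$.

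Starting from the last shock, go back through consecutive shocks $m<m'$ as long as $m'-m\le TL\|Z_m\|$. If this collects $n_0$ shocks, they form a chain with word $(2,\dots,2)\in\mathcal W'$, a contradiction. So it collects $m_1<\dots<m_g$, with $g<n_0$ fixed along a subsequence.

Suppose that a shock precedes $m_1$. Let $m_0$ be the last such shock, and put $\rho=\|Z_{m_0}\|/L$. Then $m_1-m_0>TL^2\rho$. The clock between them diverges by (12), and
$$(1-\delta)^{m_1-1-m_0}\|v_{m_0}\|\le Ce^{-T\rho}\rho^2/\epsilon^2\le C(T\epsilon)^{-2}\to0.$$
By Lemma 2(b,c), the state at $m_1-1$ tends to $(0,0,v^*)$. The same holds if no shock precedes $m_1$, because $m_1>2\ell_0$.

Define a word $\omega$ along a subsequence as follows:

- $\omega_q=0$ if $m_{q+1}-m_q$ is constant;
- $\omega_q=1$ if this gap diverges while its clock stays bounded;
- $\omega_q=2$ if its clock diverges.

By construction, by (12), and because $T\|Z_{m_q}\|/L\ge c_1/\epsilon$, the $m_q$ eventually form a $T$-chain with word $\omega$. It remains to show that $\omega$ is feasible, for then $\omega\in\mathcal W^*\cup\mathcal W'$.

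*Feasibility.* Use the coordinates $(x,y,\langle v\rangle)$. We may assume that the states just before and just after each $m_q$ converge. We show by induction that each limit lies in the closure of the states reached at the same stage by scenarios with word $\omega$ and kicks in $\operatorname{supp}\nu$. This holds just before $m_1$.

For a kick, write $\langle v\rangle=(\hat v,\iota)$ and $z=\|v\|^{1/2}\rho\theta$ with $\|\theta\|=1$. Put $\tilde v=\hat v+\rho^2(\sigma(x)\theta)^2$. Then (3) reads
$$y'=x+\frac{(\sqrt{\hat v}+e_0\iota)(y-x)+b\rho\,\sigma(x)\theta}{\sqrt{\tilde v}+e_0\iota},\qquad\langle v'\rangle=\Big(\frac{\tilde v}{\|\tilde v\|},\frac{\iota}{\|\tilde v\|^{1/2}}\Big).$$
When $\hat v$ and $\sigma(x)\theta$ have no zero entries, this map extends continuously to $\iota=0$ and to $\rho\in[0,\infty]$. The actual update differs from it by $o(1)$. By Assumption 3, the limiting direction of $Z_{m_q}$ lies in $\operatorname{supp}\mathbf S$. So kicks preserve the inductive claim.

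Gaps with $\omega_q\le1$ preserve it by Lemmas 1(iv) and 2(a) and the continuity of $\kappa$.

For $\omega_q=2$, Lemma 2(b,c) gives $x=y=0$ in the limit, and a new second moment $(1+o(1))(v^*+u(v_{m_q}-v^*))$ with $u\in(0,1]$. If $v_{m_q}$ is bounded, the claim follows by continuity. Otherwise $\langle v_{m_q}\rangle\to(\hat v,0)$, and we may assume that $u\|v_{m_q}\|\to s\in[0,\infty]$. The new limit is $\langle v^*+s\hat v\rangle$, or $(\hat v,0)$ if $s=\infty$. Scenario states with $\langle v\rangle\to(\hat v,0)$ approach this same limit if we choose $t_q$ with $e^{-t_q}\|v\|\to s$. This completes the induction.

The clock from $m_g$ to $\tau$ is bounded. So Lemmas 1(iv) and 2(a) place any limit of $X_\tau$ in the closure of the traces of $\omega$. That limit is outside $I$. Hence $\omega$ is feasible, which is the desired contradiction. Theorem 4 now applies. ∎

**Proof of Theorem 3.** Fix a small $\varsigma>0$ and let $\theta^{(0)}=(1,\dots,1)$. For $1\le i<d$, let $\theta^{(i)}$ have entry $-1$ in position $i$, entry $\varsigma$ in position $d$, and entry $-\varsigma$ elsewhere. Multiply a Pareto variable of index $\alpha$ by an independent uniform choice of these $d$ vectors, and center the result. Add an independent bounded centered vector to make all coordinate variances equal. The resulting $Z$ satisfies Assumptions 1 and 3, and $v^*$ has equal entries. Put
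$$f(x)=\sum_{i<d}(x_i-x_d),\qquad \psi_t(u)=ue^{-ut},\qquad \psi^*=\sup_{0<u<1,\ t\ge0}\big(\psi_t(u)-\psi_t(1)\big)\in(0,1].$$
Since $\psi_t(u)-\psi_t(u')=u'(\psi_{u't}(u/u')-\psi_{u't}(1))$, this difference is at most $\psi^*$ whenever $0<u\le u'\le1$.

Consider the word $(2,\dots,2)$ with $n$ kicks. Each kick starts from $x=y=0$ and
$$v=v^*+\sum_is_i(\theta^{(i)})^2,$$
where at most $n-1$ of the $s_i\ge0$ are nonzero. Along the whole trace, $\|x\|\le1$.

After a kick in direction $\theta^{(i)}$ with $i\ge1$, the signs of the coordinates give $f\le0$. After a kick $\rho\theta^{(0)}$, we have $y_i=u_i\triangleq\rho/\sqrt{v_i+\rho^2}$. For $i<d$, $u_i\le u_d$, with equality unless $s_i>0$. So $f\le0$ while coasting. Along the flow, $x_i=\psi_{t/\rho}(u_i)$. Therefore $f\le(n-1)\psi^*$ on the trace.

For $n=d$, use the first $d-1$ kicks to make $s_1=\dots=s_{d-1}=s$, and take $\rho^2=\lambda s$. As $s\to\infty$ and then $\varsigma\to0$, we get $u_d\to1$ and $u_i\to\sqrt{\lambda/(1+\lambda)}$ for $i<d$. So, for small $\varsigma$, some trace contains a point with $f>(d-\frac32)\psi^*$.

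Let
$$F(x)=\max\{\|x\|,\ f(x)/\psi^*-d+3\},\qquad I=\{F<h\},$$
with $h\in(1,\frac32)$ outside the countable set described after Theorem 1. The word $(2,\dots,2)$ is not feasible for $n<d$. It is feasible for $n=d$, at cost $2+d(\alpha-2)$.

The word $(1)$ costs $2\alpha-1$. It leaves $I^-$ with positive measure, because two kicks in direction $\theta^{(0)}$ can bring $\|x\|$ arbitrarily close to $2$. Since $c(\omega)=\alpha+\sum_q(\alpha-\omega_q)$, every other word with a letter less than $2$ costs more than $2\alpha-1$. So $\mathcal W^*$ consists of the cheaper of these two words, and it is regular. ∎

## D Proofs of Theorems 2 and 5

Under the hypotheses of Theorem 2, the coordinates need not share a clock. We follow a supporting hyperplane backward in time, using only the clocks of the coordinates that matter to it.

**Lemma 3.** *Let Assumption 4 hold and fix $\mu>0$. There is $\varkappa>0$ such that, for small $\epsilon$ and large $L$, on $\Omega$ every $l\le\tau\wedge N$ with $V(Y_l)\ge2\mu$ satisfies one of the following.*

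*(A) Some shock $m\le l$ has $l-m\le C\|Z_m\|/\epsilon$ and $V(Y_m)\ge V(Y_l)-\mu$.*

*(B) For some $1\le\ell\le l$, at least $\varkappa\ell$ times $j\in[l-\ell,l)$ are high, meaning that $V(Y_j)\ge V(Y_l)+\varkappa$.*

*Proof.* If $l$ is a shock, (A) holds, so assume that it is not. By compactness and Assumption 4, for each $\lambda>0$ there is $\phi(\lambda)\in(0,\mu\wedge1]$ such that, for $x\in I^-$ and $\pi\in\Pi$,
$$V(x)\ge\mu,\quad V(x)-\pi\cdot x\le \phi(\lambda),\quad|\pi_i|\ge\lambda\quad\Longrightarrow\quad\pi_ia_i(x)\le-\phi(\lambda).\tag{13}$$
Let $Q\ge b\vee1$ bound $b|\pi_ia_i(x)|$ over $\pi\in\Pi$ and all $x$. Let it also bound $\sum_i|Y^i_j-Y^i_{j'}|$ for $j,j'\le\tau$.

*Choosing the coordinates.* Take $\pi\in\Pi$ with $\pi\cdot Y_l=V(Y_l)$. Then $\|\pi\|\ge\lambda_0$ for a constant $\lambda_0>0$. Define recursively
$$u_q=\frac{\phi(\lambda_q)}{16Q},\qquad\Delta_q=\frac{b\,\phi(\lambda_q)u_q}8,\qquad\lambda_{q+1}=\frac12\min\{\lambda_q,\Delta_q/Q\}.$$
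For some $q<d$, no $|\pi_i|$ lies in $[\lambda_{q+1},\lambda_q)$. Write $\phi,u,\Delta$ for the constants at this $q$. Let $B=\{i:|\pi_i|\ge\lambda_q\}$ and $w_j=\sum_{i\in B}w^i_j$.

Let $k<l$ be the largest time such that $k=0$, or $k$ is an $i$-shock for some $i\in B$, or $\sum_{j=k+1}^lw_j\ge u$. This sum is at most $2u$. The coordinates outside $B$ contribute at most $\Delta/2$ to $\pi\cdot(Y_{j'}-Y_l)$. So, for small $\epsilon$ and $k\le j'\le l$, Lemma 1(iii) gives
$$\Big|\pi\cdot(Y_{j'}-Y_l)+b\sum_{j=j'+1}^l\sum_{i\in B}w_j^i\pi_ia_i(X_{j-1})\Big|\le\Delta.\tag{14}$$
In particular,
$$V(Y_{j'})\ge\pi\cdot Y_{j'}\ge V(Y_l)-\phi/4.\tag{15}$$
Since $Y_0\to0$, this excludes $k=0$. If $k$ is an $i$-shock with $i\in B$, then Lemma 1(iii) and (6) give $l-k\le2R^i_k\le C\|Z_k\|/\epsilon$, and (A) holds.

*Finding high times.* In the remaining case, $\sum_{j=k+1}^lw_j\ge u$. Suppose that (B) fails. Call $j\in(k,l]$ *clean* if $j-K\ge k$ and none of $j-K,\dots,j-1$ is high.

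By (2), $X_{j-1}$ is then within $C\beta^K$ of a convex combination of $Y_{j-K},\dots,Y_{j-1}$. Take $K$ large and $\varkappa\le\Delta$. Convexity and (15) give
$$V(X_{j-1})\le V(Y_l)+\phi/2,\qquad\pi\cdot X_{j-1}\ge V(Y_l)-\phi/2.$$
By (13), $\pi_ia_i(X_{j-1})\le-\phi$ for every clean $j$ and every $i\in B$.

We next bound the total weight $\varrho=\sum w_j$ of the unclean $j$. Those with $j<k+K$ contribute $O(1/L)$. Since (B) fails, for each $\ell$ the last $\ell$ indices include at most $K\varkappa(\ell+K)\le2K^2\varkappa\ell$ others. By Lemma 1(iii), the nondecreasing sequence $\max_{k<j'\le j}w_{j'}$ lies between $w_j$ and $2w_j$. Summation by parts gives
$$\varrho\le8K^2\varkappa u+O(1/L).$$
Choose $\varkappa$ so small that $2Q\varrho\le\Delta$ for each of the finitely many $q$. Then also $\varrho<u/2$.

If $\sum_{j=j'+1}^lw_j\ge u/2$, then (14) yields
$$\pi\cdot(Y_{j'}-Y_l)\ge b\phi u/2-2Q\varrho-\Delta\ge2\Delta.$$
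So $j'$ is high and $j'+1$ is unclean. These indices $j'+1$ have total weight at least $u/2$, which contradicts $\varrho<u/2$. ∎

**Proof of Theorem 2.** We verify Condition 1.

*Regularity and part (a).* By Assumption 4, $V$ does not increase along the flow in $I$. Each kick, with the coasting that follows it, raises $V$ by at most $b/r$. Since $(J-1)b<r$, this proves (a). It also shows that $\Gamma\not\subset I$ exactly when $\Phi\notin I$, where $\Phi$ is the value of $y$ after the last kick.

The displacement $b\xi/(\sqrt{v+\xi^2}+e_0)$ is a diffeomorphism, as a function of $z$, from $\mathbb R^d$ onto $(-b,b)^d$. With short gaps, $\Phi$ therefore lies with positive measure in any open set meeting $(-Jb,Jb)^d$. Since $Jb>r$, this applies to the complement of $I^-$.

If $\nu$ has a density, then $\mathbf C(\Phi\in\partial I)=0$, because $\partial I$ is Lebesgue null. If $I$ is a polytope or an ellipsoid, then $\partial I$ lies in the zero set of a polynomial that does not vanish on $I$. For a last kick $\rho\theta$, its value at $\Phi$ is analytic in $\rho$ and nonzero at $\rho=0$. It thus vanishes for only countably many $\rho$. This proves (4).

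*Part (b).* Choose $\mu>0$ so that $s_q=(q-1)b/r+2q\mu$ satisfies $s_J<1$, and fix a small $\epsilon$. Let $\mathcal C_q(T)$ be the set of times covered by a $T$-chain with $q$ indices and word $(1,\dots,1)$. We show by induction on $q\le J$ that for some $T_q$, with probability tending to one,
$$l\le\tau\wedge N,\quad V(Y_l)\ge s_q\quad\Longrightarrow\quad l\in\mathcal C_q(T_q).\tag{16}$$
This suffices, since (2) and convexity give $V(Y_\tau)\ge1$.

First suppose that such an $l$ satisfies (A), with shock $m$. Let $K_0=\lceil\epsilon^{-1/2}\rceil$. Collect shocks $m_1<\dots<m_g=m$ by going backward while consecutive shocks are at most $K_0$ apart, stopping if $g=q$. If $g=q$, they form the required chain.

Otherwise, Lemma 1(iv) gives $\|D_{m_1-1}\|\le C\sqrt\epsilon$. By (2), each coordinate of $Y_j-bG_j/R_j$ is within $C\delta$ of a convex combination of that coordinate of $X_{j-1}$ and $Y_{j-1}$. Hence
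$$\max\{\|X_j-Y_{m_1-1}\|,\ \|Y_j-Y_{m_1-1}\|\}$$
grows by at most $b+C\delta$ at a shock, and by at most $C\epsilon$ at any other step. So $\|Y_m-Y_{m_1-1}\|\le gb+C\sqrt\epsilon$, and
$$V(Y_{m_1-1})\ge s_q-\mu-gb/r-C\sqrt\epsilon\ge s_{q-g}.$$
By induction, a chain with $q-g$ indices covers $m_1-1$. Appending $m_1,\dots,m_g$ shows that $l\in\mathcal C_q(T)$ for a constant $T$.

To handle (B), we need a covering estimate. There is $A\geq1$ such that, for any fixed $T$ and $\epsilon'>0$, with probability tending to one,
$$\sum_{1\vee(l-2\ell)\le m<l}\|Z_m\|\,\mathbb I\{L/T<\|Z_m\|\le\epsilon'\ell\}\le A\epsilon'\ell\qquad\text{for all }\ell\le l\le N.\tag{17}$$
This follows from (7): the terms are at most $\epsilon'\ell$, and the sum has mean $O(\ell/L)$ and variance $O(\ell^2/L)$.

Take $\epsilon'=\varkappa/(3AT)$, and suppose that $\mathcal C_q(T)$ contains at least $\varkappa\ell$ times in $[l-\ell,l)$. These times lie in intervals $[m,m+T\|Z_m\|]$, where $m$ ends a chain. If all these $m$ had $\|Z_m\|\le\epsilon'\ell$, they would lie in $[l-2\ell,l)$. By (17), the intervals would then contain at most $2TA\epsilon'\ell<\varkappa\ell$ integers. So one such $m$ has $\|Z_m\|>\epsilon'\ell$, and hence $l\in\mathcal C_q(T+1/\epsilon')$.

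Now prove (16) with $s_q$ replaced by $s_q+k\varkappa$, by downward induction on $k$. Since $V(Y_j)$ is bounded for $j\le\tau$, the statement is vacuous for large $k$. Suppose that it holds for $k+1$ with constant $T$, and let $V(Y_l)\ge s_q+k\varkappa$. Case (A) has been treated. In case (B), the high times belong to $\mathcal C_q(T)$, so the covering estimate applies. After finitely many steps we reach $k=0$. This proves (16), and Theorem 4 applies. ∎

**Proof of Theorem 5.** For each $i$, choose a bounded open interval $I_i'\ni x_i$ with closure in $I_i$, such that $\operatorname{dist}(x_i,(I_i')^c)\in((J_i-1)b,J_ib)$. After translation, Theorem 2 applies to $I'_i$. By its proof, the limiting landing point $\Phi$ has no atoms, and it lies in $I_k$ with positive probability whenever $i\to k$.

A *cycle* starts near some $x_i$. It runs until the exit from $I'_i$, and then for $\lceil KL\rceil$ further steps, where $K\to\infty$ sufficiently slowly. By the isolation in Step 3 of Appendix B and Lemmas 1(iv) and 2(a), it ends with $X$ and $Y$ within $o_{\mathbf P}(1)$ of the minimum whose well contains $\Phi$. At that time $v$ is tight in $(0,\infty)$. The same lemmas handle the initial relaxation from $X_0$.

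Theorem 2 holds along every convergent sequence of such initial states, and its limit does not depend on $v_0$. By the strong Markov property, the minima at which any fixed number of cycles start converge in law to a finite Markov chain. Jointly, the cycle durations multiplied by $\gamma$ converge to zero at narrow minima and to conditionally independent exponential variables at widest ones.

By accessibility, the limiting chain visits widest minima infinitely often. So, with probability arbitrarily close to one, a fixed number of cycles covers $[0,t/\gamma]$. The cycles at narrow minima occupy $o_{\mathbf P}(1/\gamma)$ steps.

In a cycle at a widest minimum, Lemma 2(d) places $X_j$ within $\rho$ of that minimum at all times except three kinds: the first $2\ell_0$ steps, the last $\lceil KL\rceil$ steps, and the $2\ell_0$ steps following any noise value larger than $c_1\epsilon L$. With $\epsilon\to0$ slowly, these times make up an expected fraction $O(\gamma\ell_0+\ell_0H(c_1\epsilon L))\to0$ of $[0,t/\gamma]$. ∎
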